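# TIGHT ERROR DEPENDENCE FOR ONLINE CLASS CONSTRAINT SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online makespan minimization on $m$ machines with $k$ class slots each, where the total processing time of every class is predicted. The best known competitive ratio is $2+\epsilon+\eta$, where $\eta$ is the $L_1$ error of the prediction divided by the optimal makespan [Guyot, Lassota ICLR'25]. This bound can be linear in $m$ even if every class is predicted within a factor of two.

We show that large errors can cost exponentially less. Let $\mu$ be the factor by which the prediction distorts an explicit lower bound on the makespan. We give a deterministic near-linear time algorithm whose ratio is at most $2+\epsilon+\eta$ and also $\tilde O_\epsilon(k\log(2\mu))$. A randomized algorithm achieves $O(\log\eta/\log\log\eta)+\tilde O(\log(2\mu))$ for large $\eta$ and every $k$. Matching lower bounds determine the optimal deterministic and randomized ratios, up to constant factors, for all $k$, $\eta$ and $\mu$. In terms of $\eta$ alone, we prove that the optimal deterministic ratio is exactly $2+\eta$, and we attain it in near-linear time.

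## 1 INTRODUCTION

In class constraint scheduling, each job $j$ has a processing time $p_j>0$ and belongs to one of $C\le mk$ nonempty classes. The jobs must be distributed over $m$ identical machines so that no machine receives more than $k$ classes. A class *occupies a slot* on every machine that receives one of its jobs. The objective is the makespan, and $OPT$ denotes its offline optimum. In the online problem, jobs arrive one by one and are assigned irrevocably.

Without additional information, the best competitive ratio is $m$ (Epstein et al., 2022). Guyot & Lassota (2025) proposed to predict one number per class, namely its total processing time. Their main result (Theorem 11) is a ratio of $1+\alpha+\ell/OPT$. Here $\ell$ is the $L_1$ error, and $\alpha$ is the guarantee of an offline algorithm for an NP-hard planning problem. An approximation scheme yields $2+\epsilon+\ell/OPT$. They also give a deterministic lower bound of $\ell/OPT$.

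The linear term is expensive even for good predictions. Let $k=1$, and suppose that a single class of predicted size $m$ consists of $2m$ unit jobs. With an optimal plan, their algorithm puts $m+1$ jobs on one machine, whereas $OPT=2$. We determine when such a loss is unavoidable.

### PREDICTION MODEL

We use the model of Guyot & Lassota (2025) unchanged. The algorithm knows the $C$ classes and a prediction $\hat P_c\ge0$ of the size $P_c$ of each class $c$. Write $z^+=\max\{z,0\}$ and

$$\ell^+=\sum_c(P_c-\hat P_c)^+,\qquad \ell^-=\sum_c(\hat P_c-P_c)^+,\qquad \ell=\ell^++\ell^-,\qquad \eta=\ell/OPT.$$

We assume $\hat P\ne0$, since otherwise every feasible schedule has makespan at most $\ell$.

In Section 2 we define a monotone and homogeneous function $T$ of the class sizes, which will satisfy $T(P)\le OPT\le2\max\{T(P),p_{\max}\}$. The *scale error* is

$$\mu=\max\{T(P)/T(\hat P),\ T(\hat P)/T(P)\}.$$

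If every class is predicted within a factor $\rho$, then $\mu\le\rho$. We always have $\mu\le1+\ell/\min\{T(P),T(\hat P)\}$ (Lemma 1). Our algorithms are told neither $\eta$ nor $\mu$. Randomized algorithms are evaluated by their expected makespan against an oblivious adversary. *Consistency* is the ratio for $\ell=0$.

### OUR CONTRIBUTION

We write $\log$ for $\log_2$. Call a nondecreasing function $g:\mathbb N_0\to[1,\infty)$ *admissible* if

$$g(r+1)\le\tfrac32g(r)\quad\text{for all }r,\qquad\text{and}\qquad\sum_{r\in\mathbb Z}1/g(|r|)\le1.$$

Fix any such $g$ and put

$$G=g(\lceil\log\mu\rceil),\qquad \beta(z)=\frac{\log(z+16)}{\log\log(z+16)}.$$

Two admissible functions are of particular interest. The choice $g(r)=(r+10)\ln^2(r+10)$ gives $G=O(1)$ for bounded $\mu$, and $G=O(\log\mu\,(\log\log\mu)^2)$ as $\mu\to\infty$. For $M\ge2$ and $a=\max\{4,\lceil\log M\rceil\}$, the choice $g(r)=2(r+a+1)^2/a$ gives $G=O(\log M)$ whenever $\mu\le M$. We call the latter *tuned to $M$*.

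We present

- a deterministic near-linear time algorithm with ratio $2+\eta$ (Theorem 4);
- for every $\epsilon\in(0,1]$, a deterministic near-linear time algorithm with ratio (Theorem 8)
$$\min\big\{2+\epsilon+\eta,\ O\big((k/\epsilon+1/\epsilon^2)\,G\big)\big\};$$
- a randomized polynomial time algorithm with ratio (Theorem 13)
$$O\big(\min\big\{1+\eta,\ \min\{k,\beta(\eta),\beta(m)\}+G\big\}\big).$$

The second result retains the earlier guarantee and caps its error term. For instance, if all classes are predicted within a constant factor and $\epsilon$ is fixed, the bound drops from $O(m)$ to $O(k)$ for $k\le m$. With randomization it is $O(\min\{k,\log m/\log\log m\})$.

We also prove matching lower bounds. For $H,M\ge2$, the optimal ratios on instances with $k$ slots per machine, $\eta\le H$ and $\mu\le M$ are as follows.

| Algorithms | Optimal ratio | Reference |
|---|---|---|
| deterministic | $\Theta(\min\{H,\ k\log M\})$ | Corollary 11 |
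| randomized | $\Theta(\min\{H,\ \min\{k,\beta(H)\}+\log M\})$ | Corollary 15 |

In addition, we raise the deterministic lower bound from $\eta$ to $2+\eta$, and show that consistency $2$ is optimal even with randomization (Theorem 5). Summability of $1/g$ is necessary for a guarantee that holds for all $\mu$ at once (Theorems 10 and 14). The consistency of our randomized algorithm is a constant larger than $2$. Some such loss is unavoidable, because consistency below $13/6$ forces a linear dependence on $\eta$ (Theorem 16).

### FURTHER RELATED WORK

Jansen et al. (2020) give approximation schemes for the offline problem and a combinatorial $7/3$-approximation based on round robin. Run on exact class sizes, our first algorithm is a combinatorial $2$-approximation. A single class of known size corresponds to scheduling with known total processing time, where the optimal ratio for large $m$ is about $1.585$ (Albers & Hellwig, 2012; Kellerer et al., 2015). Epstein et al. (2022) prove a lower bound of $2$ when each class has one job. That bound does not apply to consistency, since exact class sizes would reveal all jobs.

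We use several known techniques: list scheduling (Graham, 1966), doubling an estimate of the optimum (Aspnes et al., 1997), and balls-into-bins estimates (see Raab & Steger, 1998). Dividing a budget among unboundedly many scales by a convergent series is familiar from interval scheduling (Lipton & Tomkins, 1994) and one-way trading (Chin et al., 2015). Our adversaries first release one job per class in order to fix the slots. This device, and the idea of then enlarging the classes of one machine, appear in Theorems 4 and 12 of Guyot & Lassota (2025).

### STRUCTURE OF THIS DOCUMENT

Section 2 introduces the function $T$. Section 3 settles the ratio in terms of $\eta$. Section 4 treats large errors by keeping slots in reserve, and Section 5 adds randomization. Each algorithm is followed by its lower bound.

## 2 FEW SPARE SLOTS FORCE A LARGE OPTIMUM

Let $s=\min\{mk-C,\ m-1\}$. We add dummy classes of true and predicted size zero until there are $N=mk-s$ classes. Dummy classes are needed only if $s=m-1$. Giving one slot to every class leaves $s$ *spare* slots.

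For $x\in\mathbb R^N_{\ge0}$, let $\|x\|$ be the sum of its entries. Let $\mathrm{top}_u(x)$ and $\mathrm{bot}_u(x)$ be the sums of its $u$ largest and $u$ smallest entries, with $\mathrm{top}_u(x)=\|x\|$ for $u>N$. Define

$$T(x)=\max_{s+1\le h\le m}\frac{\mathrm{top}_{h-s}(x)+\mathrm{bot}_{h(k-1)}(x)}{h},\qquad \tau=T(\hat P)>0.$$

The two sums involve disjoint entries, and the term for $h=m$ equals $\|x\|/m$. Since $N\ge m(k-1)$, we also have

$$\mathrm{bot}_{h(k-1)}(x)\le h\|x\|/m\qquad(0\le h\le m).\tag{1}$$

**Lemma 1.** *The function $T$ is monotone and homogeneous. Moreover:*

*(a) $T(P)\le OPT$.*

*(b) $T(x)\le T(y)+\frac1{s+1}\sum_c(x_c-y_c)^+$. In particular, $\tau\le OPT+\ell^-/(s+1)$.*

*(c) $\mathrm{top}_u(x)\le(u+s)T(x)$ for all $u\ge1$, and $\sum_c(x_c-\lambda)^+\le s\lambda$ for all $\lambda\ge T(x)$.*

*Proof.* Order statistics are monotone and homogeneous, so $T$ is as well.

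(a) The term for $h=m$ is the average load. If $s+1\le h<m$, then there are no dummy classes and $C=mk-s$. In an optimal schedule every class occupies a slot, so the $h-s$ largest classes occupy at most $h$ slots. Choose $h$ machines that contain these slots. The other machines meet at most $(m-h)k$ classes. Hence at least $hk-s$ classes lie entirely on the chosen machines, namely the $h-s$ largest and at least $h(k-1)$ others. Their total size is at most $h\cdot OPT$.

(b) Replace $y$ by the entrywise maximum of $x$ and $y$. No order statistic decreases, and the increases sum to $\sum_c(x_c-y_c)^+$. Every denominator in $T$ is at least $s+1$.

(c) For the first claim, take $h=\min\{u+s,m\}$. If exactly $u\ge1$ entries exceed $\lambda$, the sum in the second claim is $\mathrm{top}_u(x)-u\lambda\le s\lambda$. $\square$

The next lemma is the standard round robin estimate; compare Lemma 3 of Jansen et al. (2020).

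**Lemma 2.** *Let $b_1\ge b_2\ge\dots\ge0$ be a list of at most $qd$ numbers, cut into consecutive rows of length $q$, of which the last may be shorter. Suppose each of $q$ machines receives at most one number per row. Then, on every machine, the numbers outside the first row sum to at most $(b_2+\dots+b_{q(d-1)+1})/q$, where missing terms are zero.*

*Proof.* A number in row $u+1$ is at most $b_{uq+1}\le(b_{(u-1)q+2}+\dots+b_{uq+1})/q$. Sum over $u=1,\dots,d-1$. $\square$

## 3 PLANNING WITH CLASS SIZE PREDICTIONS

The *covered part* of a job $j$ of class $c$ is $p'_j=\min\{p_j,(\hat P_c-z)^+\}$, where $z$ is the total size of the earlier jobs of $c$. The covered parts of class $c$ sum to at most $\hat P_c$, and $\sum_j(p_j-p_j')=\ell^+$.

Call $c$ *large* if $\hat P_c>\tau$, and *small* otherwise. As $\|\hat P\|\le m\tau$, the number $L$ of large classes is less than $m$. Declare $h=\min\{L+s,m\}$ machines *open* and the other $q=m-h$ machines *closed*. Let $b_1\ge b_2\ge\dots$ be the predicted sizes of the small classes. If $q>0$, there are exactly $qk+h(k-1)$ small classes. If $q=0$, there are $m(k-1)-(L+s-m)$, where $0\le L+s-m<m$.

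**Planning Algorithm** The algorithm has a parameter $\gamma\in[0,1]$ that controls how many slots it leaves free.

1. If $q=0$, let $W=\emptyset$. Otherwise consider the windows $W_w=\{w+1,\dots,w+qk\}$ of small classes, for $0\le w\le h(k-1)$. Let $W$ be the last window of predicted size at least $q\tau$, or $W_0$ if there is none. Deal the classes of $W$ to the closed machines and the other small classes to the open machines, in both cases by round robin in sorted order. Let $y_i$ be the resulting predicted load of machine $i$.

2. Each large class $c$ in turn takes a set $M_c$ of open machines that have not been taken before. It adds machines one at a time until
$$\sum_{i\in M_c}\big((1+\gamma)\tau-y_i\big)\ge\hat P_c-\tau,\tag{2}$$
and it receives one slot on each of them.

3. An arriving job of a small class is *recommended* to the slot of its class. A job of a large class $c$ is recommended to the machine of least *height* in $M_c$. The height of $i$ is $y_i$ plus the covered parts of the jobs of $c$ recommended to $i$ so far.

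Step 1 puts exactly $k$ classes on each closed machine. It puts $k-1$ or $k-2$ classes on each open machine, so the slots needed in Step 2 are available.

**Lemma 3.** *Step 2 does not run out of machines. Furthermore:*

*(a) On every machine, the covered parts of the recommended jobs sum to at most $(1+\gamma)\tau+\max\{\tau,p_{\max}\}$.*

*(b) At least $\gamma s/2$ slots remain free, and at most two of them lie on any one machine.*

*Proof.* **First step.** We claim that on a closed machine, the classes outside the first row have predicted size at most $\tau$ in total. Let $W=W_w$ and $U=\{w+2,\dots,w+q(k-1)+1\}$. By Lemma 2, it suffices to show that $U$ has predicted size at most $q\tau$.

- If no window reaches $q\tau$, this follows from $U\subseteq W_0$.
- If some window reaches $q\tau$ and $w<h(k-1)$, it follows from $U\subseteq W_{w+1}$.
- If $w=h(k-1)$, then $U$ consists of the last $q(k-1)$ of the $m(k-1)$ positions $2,\dots,m(k-1)+1$. Its size is therefore at most $(q/m)\|\hat P\|\le q\tau$.

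Next, we claim that all classes outside $W$, including the large ones, have predicted size at most $h\tau$ in total. If $W$ has size at least $q\tau$, this follows from $\|\hat P\|\le m\tau$. Otherwise $q>0$ and $W=W_0$, so these classes are the $L=h-s$ largest and the $h(k-1)$ smallest. The claim then follows from the definition of $T$ if $L\ge1$, and from (1) if $L=0$.

Small classes have predicted size at most $\tau$. The two claims and Lemma 2 thus give $y_i\le2\tau$ on all machines, and

$$\sum_{i\text{ open}}(\tau-y_i)\ \ge\sum_{c\text{ large}}\hat P_c.\tag{3}$$

**Second step.** Every completed set $M_c$ is nonempty, and (2) failed before its last machine was added. That machine has $\tau-y_i\le\tau$, so

$$\sum_{i\in M_c}(\tau-y_i)+\gamma\tau(|M_c|-1)<\hat P_c.\tag{4}$$

Suppose the open machines ran out while serving class $c$. The machines taken by $c$ would satisfy $\sum(\tau-y_i)<\hat P_c$. Adding (4) for the earlier classes would contradict (3).

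Let $D=\sum_c(|M_c|-1)$, and let $u$ be the number of open machines never taken. Each of them contributes at most $\tau$ to the left side of (3). Hence (3) and (4) give $u\ge\gamma D$. The number of free slots is $f=s-D$, and $f\ge u$. Thus $f\ge\gamma(s-f)$, so $f\ge\gamma s/2$. Step 1 already leaves at most two free slots per machine, which proves (b).

**Third step.** If no job of a large class is recommended to machine $i$, then (a) follows from $y_i\le2\tau$. Otherwise let $j$ be the last such job, and let $c$ be its class. When $j$ arrives, the heights in $M_c$ sum to at most $\sum_{i'\in M_c}y_{i'}+\hat P_c-p_j'$. By (2), the final height of $i$ is at most

$$(1+\gamma)\tau+\frac{\tau-p_j'}{|M_c|}+p_j'\ \le\ (1+\gamma)\tau+\max\{\tau,p_j'\}.\qquad\square$$

Taking $\hat P=P$ and $\gamma=0$ yields

$$OPT\le2\max\{T(P),p_{\max}\}.\tag{5}$$

**Theorem 4.** *There is a deterministic algorithm for online class constraint scheduling with class size predictions that has competitive ratio at most $2+\eta$. It needs time $O(mk\log(mk))$ for preprocessing and $O(\log(mk))$ per job.*

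*Proof.* Set $\gamma=0$ and follow the recommendations. If $s\ge1$, Lemmas 3(a) and 1(b) bound the covered load of each machine by

$$2\max\{\tau,OPT\}\le2\,OPT+\frac{2\ell^-}{s+1}\le2\,OPT+\ell^-.$$

If $s=0$, Lemma 1(c) shows that no class is large, so all machines are closed. It also shows that every class has true size at most $T(P)\le OPT$. We use this bound for the class in the first row. The other classes contribute covered load at most $\tau\le OPT+\ell^-$, by the first claim in the proof of Lemma 3.

In both cases, the uncovered parts add at most $\ell^+$. After sorting, $\tau$ and $W$ are found by prefix sums. Step 3 uses one heap per large class. $\square$

In our lower bounds, the input begins with an *opening* of one job per class. The machine that receives this job is the *home* of the class. If $C=mk-s$, exactly $s$ slots are free after the opening.

**Theorem 5.** *(a) For every $k\ge2$, no algorithm, deterministic or randomized, has a consistency bound below $2$ that holds for all $m$.*

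*(b) For every $H\ge0$, no deterministic algorithm has a competitive ratio below $2+H$ on the set of all instances with $\eta\le H$.*

*Proof.* Let $s\ge3$, $m=s^2$, $C=mk-s$ and $\xi=1/(ks)$. There are $m+1$ *big* classes of predicted size $1+\xi$. The other classes are *tiny* and have predicted size $\xi$. All opening jobs have size $\xi$.

Let $F$ be the set of machines with a free slot after the opening, so $|F|\le s$. For a set $X$ of big classes, let $\Gamma(X)$ consist of $F$ and the homes of the classes in $X$. All later jobs of $X$ must go to $\Gamma(X)$.

The set of all big classes satisfies $|X|>|\Gamma(X)|$. Fix an inclusion-minimal set $X$ with this property. By minimality, $|X|=|\Gamma(X)|+1$, and deleting a class from $X$ does not shrink $\Gamma(X)$. Every machine of $\Gamma(X)\setminus F$ is therefore the home of at least two classes of $X$. Hence $|X|\le|X|/2+s+1$, that is, $|X|\le2s+2$.

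Now choose a big class $z$. Release $s+1$ jobs of size $1/(s+1)$ for $z$, and one unit job for every other big class. The prediction is now exact. If $z\notin X$, some machine receives two unit jobs.

Offline, we put one unit job on each machine and the $s+1$ jobs of $z$ on distinct machines. The remaining slots, at least $k-2$ per machine, suffice exactly for the tiny classes. Including the opening jobs, $OPT\le1+2/s$.

(a) Choose $z$ uniformly at random. The set $X$ is independent of $z$, so the expected makespan is at least $2(1-\frac{2s+2}{m+1})$. This bound then also holds for some fixed $z$. Let $s\to\infty$.

(b) By (a), we may assume $H>0$. Let $k=m$, choose $z\notin X$, and let $i$ be a machine with two unit jobs. It is the home of at least $k-s$ classes. Release one more job of size $H/(k-s)$ for each of $k-s$ such classes. Then $\ell=H$ and $OPT\ge1$, so $\eta\le H$.

At most $s$ of the new jobs can avoid $i$. The makespan is thus at least $2+H(k-2s)/(k-s)$. Offline, we can place the affected tiny classes on distinct machines. Every machine then receives at most three new jobs, so $OPT\le1+2/s+3H/(k-s)$. The ratio tends to at least $2+H$ as $s\to\infty$. $\square$

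Combining Theorems 4 and 5 gives:

**Corollary 6.** *As a function of $\eta$ alone, the optimal deterministic competitive ratio is exactly $2+\eta$.*

## 4 RESERVING SLOTS FOR LARGE ERRORS

We now use the free slots as a *reserve* for classes that grow too large. We do not know the final scale of the instance, so every scale receives a share of the reserve.

**Phases** Let $x^j$ be the vector of class sizes formed by the jobs up to and including $j$. We track

$$\Lambda(x)=\frac{\mathrm{top}_{s+1}(x)}{s+1}+\frac{\|x\|}m,$$

which a heap maintains in logarithmic time per job. We have $T\le\Lambda\le3T$. The first inequality follows from (1) and from $\mathrm{top}_{h-s}/h\le\mathrm{top}_h/h\le\mathrm{top}_{s+1}/(s+1)$ for $h\ge s+1$. The second follows from Lemma 1(c).

Job $j$ belongs to *phase* $r=\lceil\log(\Lambda(x^j)/\tau)\rceil\in\mathbb Z$. The phase never decreases. For a parameter $K\ge8$, put

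$$\lambda_r=2^r\tau,\qquad\theta_r=K\,g(|r|)\,\lambda_r.$$

Throughout phase $r$ we have $T(x^j)\le\lambda_r$. The last phase $r^*$ satisfies $|r^*|\le\lceil\log\mu\rceil+2$. Write $\lambda^*$ and $\theta^*$ for its values. Lemma 1(a) and admissibility give

$$\theta_{r-1}\le\tfrac34\theta_r,\qquad\lambda^*\le6\,OPT,\qquad\theta^*\le14KG\cdot OPT.\tag{6}$$

**Diverting a job** To *divert* a job of class $c$ in phase $r$, we place it in the reserve slot most recently given to $c$, provided that such a slot exists and has load at most $\theta_r$. Otherwise $c$ takes a new reserve slot for the job. The final load of a reserve slot is at most $\theta^*+OPT$.

Call a class *huge in phase $r$* if its size at the end of that phase exceeds $\theta_r$. The next lemma counts slots as if the reserve were unlimited.

**Lemma 7.** *A class that is not huge in a phase takes at most one reserve slot in that phase. Summed over all phases, huge classes take at most $4s/K$ reserve slots.*

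*Proof.* Let $x$ be the size vector at the end of phase $r$. If $c$ takes $u$ slots in this phase, the first $u-1$ of them have load above $\theta_r$. Hence $u\le\lceil x_c/\theta_r\rceil$, which proves the first claim.

For a huge class, $x_c>\theta_r\ge2\lambda_r$, so $\lceil x_c/\theta_r\rceil\le4(x_c-\lambda_r)/\theta_r$. By Lemma 1(c), these terms sum to at most $4s/(Kg(|r|))$. Summing over $r$ proves the second claim. $\square$

**Reserve Algorithm** If $s\le1$, run the algorithm of Theorem 4. Otherwise set $\gamma=\epsilon/5$ and $K=8/\gamma$. Simulate the Planning Algorithm on all jobs, and use its free slots as the reserve. A job $j$ of class $c$ in phase $r$ is *protected* if

$$p_j'>0\qquad\text{and}\qquad\max\{\theta_r,p_j\}>\gamma\tau.$$

Divert $j$ if $x^j_c>\theta_r$ and $j$ is not protected. In all other cases, follow the recommendation.

**Theorem 8.** *For every $\epsilon\in(0,1]$ and every admissible $g$, the Reserve Algorithm has competitive ratio at most*

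$$\min\big\{2+\epsilon+\eta,\ O\big((k/\epsilon+1/\epsilon^2)\,G\big)\big\}.$$

*It runs within the time bounds of Theorem 4, apart from one evaluation of $g$ per phase.*

*Proof.* If $s\le1$, Theorem 4 gives the first bound. By Lemma 1, every class then has size at most $2\,OPT$, so the ratio is also at most $2k$. Now let $s\ge2$.

*Feasibility.* Only huge classes are diverted. They take at most $4s/K=\gamma s/2$ slots, which exist by Lemma 3(b).

*First bound.* A diverted job with $p_j'>0$ has size at most $\gamma\tau$, and it enters a slot of load at most $\theta_r\le\gamma\tau$. Considering the last such job, we see that each reserve slot has covered load at most $2\gamma\tau$. By Lemmas 3 and 1(b), the covered load of a machine is at most

$$(1+5\gamma)\tau+\max\{\tau,OPT\}\le(2+\epsilon)\Big(OPT+\frac{\ell^-}{s+1}\Big)\le(2+\epsilon)OPT+\ell^-.$$

The last step uses $2+\epsilon\le3\le s+1$. The uncovered parts add at most $\ell^+$.

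*Second bound.* An unprotected job that is not diverted satisfies $x^j_c\le\theta^*$. Such jobs therefore total at most $\theta^*$ per class. Each class also has at most one job with $0<p_j'<p_j$. Thus, if we ignore the protected jobs with $p'_j=p_j$, every planned or reserve slot has load at most $\theta^*+OPT$.

By Lemma 3(a), the ignored jobs contribute at most $3\tau+OPT$ to a machine. If any of them exists, then $\tau<\max\{\theta^*,OPT\}/\gamma$. The makespan is therefore at most

$$k(\theta^*+OPT)+\frac3\gamma\max\{\theta^*,OPT\}+OPT.$$

By (6), $\theta^*=O(G/\epsilon)\cdot OPT$, which gives the bound.

Beyond the simulation, each job requires an update of $\Lambda$ and a constant number of other operations. $\square$

For the remaining lower bounds we use *uniform instances*. These have $m\ge2s$ machines and $C=mk-s$ classes, each of predicted size $m/C\le2$. Every opening job has exactly this size. The definition of $T$ gives $\tau=1$.

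**Lemma 9.** *Suppose the opening of a uniform instance is followed by rounds $r=1,2,\dots$, where round $r$ has at most $s$ jobs, each of size $2^{r-1}$. If the input stops after a job of round $r$, then $OPT\le2^{r+1}$, $\mu\le2^r$ and $\eta\le2s$.*

*Proof.* We have $\ell\le s(2^r-1)$, so $1\le T(P)\le2^r$ by Lemma 1. Also $2^{r-1}\le p_{\max}\le2^r$. The claims follow from (5) and $OPT\ge p_{\max}$. $\square$

**Theorem 10.** *Fix $k\ge1$. For $H,M\ge2$, every deterministic algorithm has ratio $\Omega(\min\{H,k\log M\})$ on instances with $\eta\le H$ and $\mu\le M$. Moreover, if for all $r\ge1$ its ratio is at most $R_r$ on all instances with $\mu\le2^r$, then $\sum_{r\ge1}k/R_r\le6$.*

*Proof.* First take a uniform instance with $s=0$ and $m=k$. Release a unit job for each of $t=\min\{k,\lfloor H\rfloor\}$ classes with a common home. Then $1\le T(P)\le OPT\le2$, so $\mu\le2$ and $\eta\le H$. The ratio is at least

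$$\min\{k,\lfloor H\rfloor\}/2.\tag{7}$$

Now let $s,q\ge1$ and take a uniform instance with $m=(q+1)s$. Assume that for $r\le q$, the ratio is at most $R_r$ whenever $\mu\le2^r$ and $\eta\le2s$. After the opening, at least $qs$ machines are the home of exactly $k$ classes.

To *attack* such a machine in round $r$, we repeatedly release a job of size $2^{r-1}$ for one of its classes that has no second slot. The attack ends when all $k$ classes have a second slot. Let $d_r=\lfloor4R_r\rfloor+k$. In round $r$ we attack $\lfloor s/d_r\rfloor$ machines that were not attacked before.

Each attack ends within $d_r$ jobs. Otherwise, stop the input after the $d_r$-th job of the first attack that does not. At most $k-1$ of its jobs have left the machine, whose load therefore exceeds $4R_r2^{r-1}$. No round so far has more than $s$ jobs, so Lemma 9 shows that this contradicts the ratio $R_r$.

Every attack consumes $k$ of the $s$ free slots. Hence

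$$\sum_{r=1}^qk\lfloor s/d_r\rfloor\le s.\tag{8}$$

For the first claim, set $s=\lfloor H/2\rfloor$ and $q=\lfloor\log M\rfloor$, and let all $R_r$ equal the ratio $R$ in question. Write $d$ for the common value of the $d_r$. Either $d>s$, or $\lfloor s/d\rfloor\ge s/(2d)$ and (8) gives $d\ge qk/2$. Thus $4R+k\ge Q$, where $Q=\min\{s,qk/2\}$. If $Q\ge2k$, then $R\ge Q/8$. Otherwise (7) gives $R\ge Q/4$.

For the second claim, (7) with $H\ge k$ gives $R_r\ge k/2$, so $d_r\le6R_r$. Divide (8) by $s$, let $s\to\infty$, and then let $q\to\infty$. $\square$

We apply Theorem 8 with $\epsilon=1$ and $g$ tuned to $M$, and obtain:

**Corollary 11.** *For $H,M\ge2$, the optimal deterministic ratio on instances with $\eta\le H$ and $\mu\le M$ is $\Theta(\min\{H,k\log M\})$.*

## 5 RANDOMIZED PLACEMENT

The adversary of Theorem 10 needs to know which classes share a machine. We hide this by choosing the homes at random. We also evict classes of intermediate size from congested machines. As a result, the loss from random collisions and the loss from the unknown scale add up instead of multiplying.

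**Randomized Reserve Algorithm** Sort the $N$ classes by nonincreasing predicted size, and designate one *front slot* on every machine. The first $m-s$ classes receive distinct front slots. The other $s$ front slots form the reserve. Cut the remaining $m(k-1)$ classes into $k-1$ consecutive rows of length $m$, and assign each row to the machines by an independent uniformly random bijection. This gives each class a home.

We use the phases of Section 4 with $K=8$. In phase $r$, the *congestion* seen by class $c$ is

$$Z_c(x)=\sum_{c'}\min\{x_{c'},\theta_r\},$$

where the sum ranges over the row classes $c'\ne c$ with the same home as $c$. Every phase starts at *level* $t=1$ with no class evicted. At level $t$ of phase $r$, at most $\lfloor s/(2^{t+1}g(|r|))\rfloor$ evictions are allowed. A job $j$ of class $c$ is handled by the first rule that applies.

1. If $x^j_c\le2\lambda_r$, place $j$ at home.
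2. If $x^j_c>\theta_r$, or if $c$ has been evicted in this phase, divert $j$.
3. While $Z_c(x^j)>t\theta_r$ and level $t$ has no eviction left, increase $t$ by one. If now $Z_c(x^j)\le t\theta_r$, place $j$ at home. Otherwise evict $c$ and divert $j$.

The loop ends because $Z_c\le k\theta_r$. By Lemma 7, huge classes take at most $s/2$ reserve slots. Every other reserve slot can be charged to a distinct eviction, and there are at most $\sum_r\sum_{t\ge1}s/(2^{t+1}g(|r|))\le s/2$ evictions. The schedule is therefore always feasible.

We use the following Chernoff bound. If $Y$ is a sum of independent variables in $[0,1]$ and $\mathbb E[Y]\le\nu$, then

$$\Pr[Y\ge t]\le(e\nu/t)^t\qquad\text{for all }t>0.\tag{9}$$

**Lemma 12.** *The last level $t_r$ of phase $r$ satisfies $\mathbb E[t_r]\le3$.*

*Proof.* Let $x$ be the size vector at the end of the phase, which does not depend on the random choices. Write $g_r=g(|r|)$. By Lemma 1(c), at most $s$ classes have $x_c>2\lambda_r$. In particular, Rule 3 is never used if $s=0$, so assume $s\ge1$.

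Fix such a class $c$, and condition on the bijection of its row if it has one. Then $Z_c(x)/\theta_r$ is a sum of independent variables in $[0,1]$, one for each other row. Its mean is at most $\|x\|/(m\theta_r)\le1/(8g_r)$. By (9), the expected number of classes with $x_c>2\lambda_r$ and $Z_c(x)>t\theta_r$ is at most $s(e/(8g_rt))^t$.

Suppose the algorithm leaves level $t$. Sizes and congestions only grow within the phase, so this count includes all classes evicted at level $t$. It also includes the current class, which has not been evicted. The count thus exceeds $s/(2^{t+1}g_r)$. Markov's inequality gives

$$\Pr[t_r>t]\le2^{t+1}g_r\Big(\frac e{8g_rt}\Big)^t\le2\Big(\frac e{4t}\Big)^t.$$

The right side sums to less than $2$ over $t\ge1$. $\square$

**Theorem 13.** *For every admissible $g$, there is a randomized algorithm for online class constraint scheduling with class size predictions that has competitive ratio*

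$$O\big(\min\big\{1+\eta,\ \min\{k,\beta(\eta),\beta(m)\}+G\big\}\big).$$

*The hidden constant is absolute. Apart from evaluating $g$, the algorithm runs in polynomial time.*

*Proof.* Replace $g(r)$ by $2\min\{g(r),5(3/2)^r\}$. This function is admissible and increases $G$ by a factor of at most two. We may thus assume $g(1)\le15$. Run the algorithm above. We bound three kinds of load separately.

*Diverted jobs.* A machine has at most one reserve slot. By (6), its load is at most $\theta^*+OPT=O(G)\cdot OPT$.

*Jobs placed at home by Rule 3.* Fix a machine and a phase $r$, and consider the last such job $j$ on this machine in this phase. Let $c$ be its class. Every class $c'$ contributes at most $\min\{x^j_{c'},\theta_r\}$ to this kind of load in phase $r$. So $c$ and the class in the front slot contribute at most $\theta_r$ each, and all others together contribute at most $Z_c(x^j)\le t_r\theta_r$.

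Hence $\sum_r(t_r+2)\theta_r$ bounds this kind of load on all machines simultaneously. By Lemma 12 and (6), its expectation is at most $20\theta^*=O(G)\cdot OPT$.

*Jobs placed by Rule 1.* Let $B=12\,OPT\ge2\lambda^*$. Class $c$ contributes at most $\min\{P_c,B\}$, so this load is always at most $kB$. For a second bound, define

$$v_c=\begin{cases}\min\{(P_c-\hat P_c)^+,B\}&\text{if }\eta\le m,\\ \min\{P_c,B\}&\text{if }\eta>m,\end{cases}$$

and let $Y_i$ be the sum of $v_c/B$ over the row classes with home $i$. We claim that Rule 1 puts at most $2B+2\,OPT+BY_i$ on machine $i$. The front slot and the first row contribute at most $2B$. For $\eta>m$ the claim is then immediate. For $\eta\le m$, use $\min\{P_c,B\}\le\hat P_c+v_c$ for the other rows. By Lemma 2, their predicted sizes on machine $i$ sum to at most $\|\hat P\|/m\le OPT+\ell/m\le2\,OPT$.

Let $\bar\eta=\min\{\eta,m\}$. In both cases, $Y_i$ is a sum of independent variables in $[0,1]$ with mean at most $\bar\eta/m\le1$. For $t\ge1$, (9) and a union bound give

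$$\Pr[\max_iY_i\ge t]\le m\Big(\frac{e\bar\eta}{mt}\Big)^t\le\bar\eta\,(e/t)^t.$$

There is a $t_0=O(\beta(\bar\eta))$ with $t_0\ge2e$ and $\bar\eta(e/t_0)^{t_0}\le1$. For $t\ge t_0$, the probability is at most $2^{-(t-t_0)}$. Hence $\mathbb E[\max_iY_i]=O(\beta(\bar\eta))$. Adding the three kinds of load gives the ratio $O(\min\{k,\beta(\eta),\beta(m)\}+G)$.

*The bound $O(1+\eta)$.* If $\mu\le2$, then $G\le15$ and the previous bound suffices. If $\mu>2$, then

$$T(P)/2\le|T(P)-\tau|\le\ell/(s+1)$$

by Lemma 1(b). By Lemma 1(c), every class has true size at most $(s+1)T(P)\le2\ell$. The front slot and the first row thus contribute at most $4\ell$ to a machine. By Lemma 2, the other rows contribute at most $\|\hat P\|/m+\ell\le OPT+2\ell$. The ratio is at most $1+6\eta$. $\square$

**Theorem 14.** *Fix $k\ge1$. For $H,M\ge2$, every randomized algorithm has ratio $\Omega(\min\{H,\min\{k,\beta(H)\}+\log M\})$ on instances with $\eta\le H$ and $\mu\le M$. Moreover, if for all $r\ge1$ its ratio is at most $R_r$ on all instances with $\mu\le2^r$, then $\sum_{r\ge1}1/R_r\le18$.*

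*Proof.* Let $R\ge1$ be the ratio in the first claim. It suffices to prove $R=\Omega(\min\{k,\beta(H)\})$ and $R=\Omega(\min\{H,\log M\})$.

Take a uniform instance with $s=0$ and $m=\lfloor H\rfloor$. Mark every class independently with probability $1/(4k)$. If at most $m$ classes are marked, release a unit job for each of them after the opening. Otherwise release nothing more. In every outcome, $1\le T(P)\le OPT\le2$, $\mu\le2$ and $\eta\le H$.

Let $1\le t\le k$ be an integer with $(4t)^t\le m$. Given the homes, each machine independently has exactly $t$ marked classes with probability at least

$$\binom kt(4k)^{-t}\Big(1-\frac1{4k}\Big)^k\ge\frac34(4t)^{-t}\ge\frac3{4m}.$$

So some machine has $t$ marked classes with probability at least $1-e^{-3/4}>1/2$. More than $m$ classes are marked with probability at most $1/4$. The expected makespan is therefore at least $t/4$, and $R\ge t/8$. Taking the largest such $t$, or using $R\ge1$ if there is none, gives the first bound.

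Next, let $s,q\ge1$ and take a uniform instance with $m=(q+1)s$. It has at least $qs$ classes. Assume that for $r\le q$, the ratio is at most $R_r$ whenever $\mu\le2^r$ and $\eta\le2s$. Let $d_r=\lceil8R_r\rceil\le9R_r$. In round $r$, choose $\lfloor s/d_r\rfloor$ classes not chosen before, and release $d_r$ jobs of size $2^{r-1}$ for each. This input is fixed in advance.

Consider the input stopped after round $r$. If a class chosen in this round still has only one slot, the makespan is at least $2R_r\,OPT$ by Lemma 9. By Markov's inequality, this has probability at most $1/2$. At most $s$ classes ever obtain a second slot, so

$$\frac12\sum_{r=1}^q\lfloor s/d_r\rfloor\le s.\tag{10}$$

Set $s=\lfloor H/2\rfloor$, $q=\lfloor\log M\rfloor$ and $R_r=R$. As after (8), we get $9R\ge\min\{s,q/4\}$, which is the second bound. For the last claim, divide (10) by $s$, let $s\to\infty$, and then let $q\to\infty$. $\square$

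With $g$ tuned to $M$, Theorems 13 and 14 give:

**Corollary 15.** *For $H,M\ge2$, the optimal randomized ratio on instances with $\eta\le H$ and $\mu\le M$ is $\Theta(\min\{H,\min\{k,\beta(H)\}+\log M\})$.*

Finally, no single algorithm can combine the guarantee of Theorem 13 with a consistency close to $2$.

**Theorem 16.** *Let $\delta>0$. If a randomized algorithm has consistency at most $13/6-\delta$ for all $m$ and $k$, then its ratio is at least $\delta\eta/4-4$ on some instances with $\mu\le2$ and arbitrarily large $\eta$.*

*Proof.* Let $k\ge2$ and $m=2k$. Predict one *main* class of size $2$, then $2k-2$ *tiny* classes of size $1/k^2$, and $(m-2)k$ *ordinary* classes of size $1/k$. Thus $C=mk-1$.

Release every tiny and every ordinary class as a single job of its predicted size. Two slots remain free. Let $Y$ be the largest number of tiny classes on one machine. Every machine now has load at least $1-(Y+2)/k$.

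Suppose the main class arrives either as $(\frac13,\frac13,\frac23,\frac23)$ or as $(\frac13,\frac13,\frac13,1)$. In both cases the prediction is exact. Also $OPT\le1+1/k$, since two machines can each take half of the main class and $k-1$ tiny classes.

The algorithm uses at most two machines for the main class, so one of them receives at least $1$ of it. If the first two jobs are placed together, the first continuation raises this amount to at least $4/3$. If they are separated, the second continuation does so. Averaging over the two continuations gives

$$\frac76+1-\frac{\mathbb E[Y]+2}k\le\Big(\frac{13}6-\delta\Big)\Big(1+\frac1k\Big),$$

and hence $\mathbb E[Y]\ge\delta k-5$.

As a third continuation, release two unit jobs of the main class and one unit job of each tiny class. At most two tiny classes obtain a second slot, so the expected makespan is at least $\delta k-7$. Offline, each machine can take one unit job, the earlier job of its class if there is one, and $k-1$ ordinary classes. Therefore $1\le\tau\le T(P)\le OPT\le2$. This gives $\mu\le2$ and $k-1\le\eta\le2k$. The ratio is at least $(\delta k-7)/2\ge\delta\eta/4-4$. $\square$

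## 6 CONCLUSION AND FUTURE WORK

For class size predictions, $2+\eta$ is the best deterministic ratio that depends on the $L_1$ error alone, and it can be attained without an approximation scheme. At the price of an additional $\epsilon$, a reserve of slots caps the ratio by a term that is linear in $k$ and nearly logarithmic in the scale error. Randomization replaces the factor $k$ by an additive term that is sublogarithmic in $\eta$. For every given bound on the errors, both results are optimal up to constant factors.

We do not know whether the cap of Theorem 8 is compatible with consistency exactly $2$. We have not optimized the constants in Theorem 13. The smallest consistency that permits a sublinear dependence on $\eta$ for bounded $\mu$ is at least $13/6$, and its exact value is open. So is the optimal consistency for $k=1$.
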